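# A Short Proof of the Optimality and Quadratic Runtime of Simultaneous Buffer and Wire Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper concerns the algorithm SBWS of Chu and Wong, which chooses continuous, unconstrained sizes for the $n$ buffers and segments of an interconnect wire so as to minimize its Elmore delay. Their theorem states that SBWS finds the optimal sizes and delay to relative precision $\epsilon$ in $O(n^2+n\log(1/\epsilon))$ time and constant working memory. As in their analysis, the electrical parameters lie in a fixed range, and real arithmetic, including square roots, has unit cost. We give a short, self-contained proof of this theorem. The delay is a constant plus a weighted sum of ratios of sizes, so a maximum principle shows that the search is correct. The algorithm never subtracts, and this bounds the length of the binary search. These two observations replace the coupled induction of the original proof and its appeal to convexity.

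**Index Terms**—Buffer sizing, Elmore delay, interconnect, maximum principle, wire sizing.

## I. INTRODUCTION

Interconnect accounts for a large part of the delay of a VLSI circuit. Enlarging a wire segment or a buffer lowers its resistance but increases the load on the components that drive it. The best size of each component therefore depends on the others, and the sizes should be chosen together.

Cong and Leung [9] introduced greedy wire sizing under the Elmore delay model [12]. Chu and Wong proved a linear runtime for its continuous version at fixed precision [5], and later studied greedy sizing through a class of geometric programs [7]. Chen *et al.* [3] sized the gates and wires of general circuits by Lagrangian relaxation. Boyd *et al.* [2] survey the geometric programming approach.

For a single wire with buffers and fringing capacitance, Chu and Wong [4], [6] gave the algorithm SBWS. It guesses the resistance seen from the sink, computes all sizes in one backward pass, and corrects the guess by binary search. The closest work to ours is their proof of its precision and runtime [6, Theorem 1], and we know of no later simplification of it. That proof uses the convexity of transformed posynomials and nine lemmas. Its core, Lemmas 6–9, compares two backward passes by following the ratios of their resistances, capacitances, and sizes in a coupled induction. Buffers and segments need separate estimates, the latter through the quadratic formula.

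This paper proves the same theorem, for the same algorithm, from three short lemmas. The simplification comes from the following points.

- We write the delay in a form that does not distinguish buffers from segments, or area capacitance from fringing capacitance.
- We apply a maximum principle to this form. This one argument shows that the optimum is unique, that the search always moves in the right direction, and that the stopping test guarantees the precision.
- We bound the sensitivity of a backward pass by counting its operations. The particular formulas play no role.

The algorithm, its optimality equations, and the idea of comparing two passes by ratios are due to Chu and Wong, and our Lemma 1 adapts their Lemma 5. The other tools are classical. Sums of ratios are the objective in matrix balancing [13], [1], where bounds like that of Lemma 1 are also used. The maximum principle is the usual one for harmonic functions on graphs [11], and a related monotonicity appears in sizing as the dominance property [8], [9]. The good behavior of relative errors in the absence of subtraction is a standard fact of numerical analysis [10]. Our contribution is to show that these tools suffice for SBWS. No cited result is needed in the proofs.

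Section II states the problem and the assumptions. Section III describes SBWS and derives the theorem. Section IV contains concluding remarks, and the Appendix proves the lemmas.

## II. PROBLEM FORMULATION FOR A WIRE

A source with driver resistance $R_D$ is joined to a sink with load capacitance $C_L$ through components $1,\dots,n$, where $n\ge1$. Each component is a buffer or a wire segment. At size $x_i>0$, component $i$ has resistance $r_i/x_i$ and capacitance $c_ix_i+f_i$. Here $f_i$ is the fringing capacitance, which is zero for a buffer.

The source and the sink are counted as buffers $0$ and $n+1$, with $r_0=R_D$ and $c_{n+1}=C_L$. Let $\mathcal B$ and $\mathcal W$ be the index sets of the buffers and the segments. A *sizing* is a positive vector $x=(x_0,\dots,x_{n+1})$ with $x_{n+1}=1$. It is *feasible* if also $x_0=1$. Other values of $x_0$ describe the same wire with a different driver.

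The resistance $R_i$ accumulated since the last buffer ($0\le i\le n$) and the capacitance $C_{i-1}$ up to the next buffer ($1\le i\le n+1$) are defined by

$$
R_i=\begin{cases} r_i/x_i, & i\in\mathcal B\\ R_{i-1}+r_i/x_i, & i\in\mathcal W\end{cases} \tag{1}
$$

$$
C_{i-1}=\begin{cases} c_ix_i, & i\in\mathcal B\\ C_i+c_ix_i+f_i, & i\in\mathcal W.\end{cases} \tag{2}
$$

With the $\pi$-model for segments, the Elmore delay is

$$
D(x)=\sum_{i=0}^{n}\frac{r_i}{x_i}\Big(C_i+\frac{f_i}{2}\Big)+\sum_{i\in\mathcal W}\frac{r_ic_i}{2}. \tag{3}
$$

A sizing is *optimal* if it minimizes $D$ among the feasible sizings.

We keep the conventions of the analysis in [6]. Arithmetic operations, comparisons, and square roots are exact and take unit time. Working memory excludes the input and the output. The electrical parameters are treated as constants, as in the proof of [6, Lemma 5]. Precisely, for some fixed $M\ge1$, all $r_i$ and $c_i$ (including $R_D$ and $C_L$) lie in $[1/M,M]$, and all $f_i$ lie in $[0,M]$. For $\epsilon>1$, the term $\log(1/\epsilon)$ is read as zero.

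## III. THE ALGORITHM SBWS

We begin by rewriting the delay. Substitute (2) into (3) and expand. Each nonconstant term is a nonnegative multiple of $x_k/x_j$ with $j<k$, or of $1/x_j$, which equals $x_{n+1}/x_j$. Hence

$$
D(x)=d+\sum_{0\le j<k\le n+1}a_{jk}\,\frac{x_k}{x_j} \tag{4}
$$

with constants $d\ge0$ and $a_{jk}\ge0$. Since $C_j$ always contains the term $c_{j+1}x_{j+1}$, we have $a_{j,j+1}\ge r_jc_{j+1}\ge M^{-2}$.

Call a sizing, feasible or not, *balanced* if $\partial D/\partial x_i=0$ for $1\le i\le n$. Every optimal sizing is balanced. By (4), the condition at $i$ is

$$
\sum_{j<i}a_{ji}\,\frac{x_i}{x_j}=\sum_{k>i}a_{ik}\,\frac{x_k}{x_i}. \tag{5}
$$

The left side collects the terms of (3) proportional to $x_i$, and the right side those proportional to $1/x_i$. So (5) can also be written as

$$
R_{i-1}\,c_ix_i=\frac{r_i}{x_i}\Big(C_i+\frac{f_i}{2}\Big). \tag{6}
$$

Given positive $R_i$ and $C_i$, equations (1), (2), and (6) have exactly one positive solution $x_i,R_{i-1},C_{i-1}$. For a buffer, (1) gives $x_i$. For a segment, eliminating $R_{i-1}$ leaves the quadratic $c_iR_ix_i^2-r_ic_ix_i-r_i(C_i+f_i/2)=0$, which has exactly one positive root. Thus

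$$
x_i=\begin{cases} r_i/R_i, & i\in\mathcal B\\[1ex] \dfrac{r_ic_i+\sqrt{(r_ic_i)^2+4r_ic_iR_i(C_i+f_i/2)}}{2c_iR_i}, & i\in\mathcal W.\end{cases} \tag{7}
$$

Then (6) gives $R_{i-1}$ and (2) gives $C_{i-1}$. The function in Fig. 1 repeats this step from the sink to the source.

```
FUNCTION SOLVE(t)
1. R_n := t;  C_n := C_L
2. for i := n downto 1 do
3.     compute x_i by (7)
4.     R_{i-1} := r_i (C_i + f_i/2) / (c_i x_i^2)
5.     compute C_{i-1} by (2)
6. return R_0
```
*Fig. 1. The backward pass of [6].*

Put $\rho(t)=SOLVE(t)/R_D$. Complete the computed sizes to a sizing $x(t)$ by setting $x_{n+1}=1$ and $x_0=1/\rho(t)$, so that (1) also holds at $i=0$. By construction, *$x(t)$ is the unique balanced sizing with $R_n=t$.* It is feasible exactly when $\rho(t)=1$.

SBWS, shown in Fig. 2, searches for such a $t$. We use the settings for which the theorem of [6] is proved, namely the initial guess $R_D$ and the factor $\sigma=n$. When $n=1$ we take $\sigma=2$.

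```
ALGORITHM SBWS
1. R := R_D
2. if ρ(R) > 1 then { while ρ(R) > 1 do R := R/σ }
3. else { while ρ(σR) ≤ 1 do R := σR }
4. low := R;  up := σR;  t := (low + up)/2
5. repeat
6.     if ρ(t) < 1 then low := t else up := t
7.     t := (low + up)/2
8. until 1/(1+ε) ≤ ρ(t) ≤ 1+ε
9. output the sizes x_1, ..., x_n computed by SOLVE(t)
```
*Fig. 2. The search of [6]. Each evaluation of $\rho$ is one call to SOLVE.*

The analysis rests on three lemmas, which are proved in the Appendix. The first locates the target of the search.

**Lemma 1:** An optimal sizing $x^*$ exists, and its value $t^*$ of $R_n$ satisfies $|\log_\sigma(t^*/R_D)|=O(n)$.

Fix such an $x^*$. It is balanced and feasible, so $x^*=x(t^*)$ and $\rho(t^*)=1$. The second lemma says that a wrong guess has its largest effect at the source.

**Lemma 2:** If $t\ne t^*$, then the ratios $x_i^*/x_i(t)$ for $1\le i\le n$, and the ratio $t/t^*$, all lie strictly between $1$ and $\rho(t)$.

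In particular, $\rho(t)-1$ has the same sign as $t-t^*$. So $t^*$ is the only solution of $\rho(t)=1$, and the optimal sizing is unique. The third lemma limits the effect at the source.

**Lemma 3:** Let $N=O(n)$ be the number of arithmetic operations and square roots in Steps 3–5 of one call to SOLVE. Then $|\ln\rho(t)|\le 2^N|\ln(t/t^*)|$ for all $t>0$.

The time, memory, and precision of SBWS now follow.

*Time.* By Lemma 2, comparing $\rho(t)$ with $1$ is the same as comparing $t$ with $t^*$. By Lemma 1, Steps 2–3 of SBWS therefore make $O(n)$ calls and end with $R\le t^*<\sigma R$. The binary search keeps $t^*$ in $[low,up]$. After $k$ iterations we have $|t-t^*|\le\sigma R/2^k$ and $t,t^*\ge R$, so $|\ln(t/t^*)|\le\sigma/2^k$. By Lemma 3, the test in Step 8 succeeds once

$$
2^{N-k}\sigma\le\ln(1+\epsilon),
$$

which holds for some $k=O(n+\log(1/\epsilon))$. Each call to SOLVE takes $O(n)$ time.

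*Memory.* SOLVE needs only the current index, size, resistance, and capacitance. The search stores a constant number of further values. Step 9 writes out each size as it is computed.

*Precision.* Let $y=(1,x_1(t),\dots,x_n(t),1)$ be the output, taken with the actual source and sink. By Step 8 and Lemma 2, the ratios $y_i/x_i^*$ for $0\le i\le n+1$ either all lie in $[1,1+\epsilon)$ or all lie in $(1/(1+\epsilon),1]$. (If $t=t^*$, they all equal $1$.) Each ratio thus differs from $1$ by less than $\epsilon$. Moreover, the quotient of any two of them is less than $1+\epsilon$. Comparing (4) term by term gives $D(x^*)\le D(y)<(1+\epsilon)D(x^*)$.

This proves the theorem of Chu and Wong.

**Theorem 1:** Under the conventions of Section II, for every wire with $n$ components and every $\epsilon>0$, SBWS stops in $O(n^2+n\log(1/\epsilon))$ time and uses $O(1)$ working memory. Its output $y$ and the unique optimal sizing $x^*$ satisfy

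$$
\frac{|y_i-x_i^*|}{x_i^*}<\epsilon\quad(1\le i\le n)
\qquad\text{and}\qquad
\frac{|D(y)-D(x^*)|}{D(x^*)}<\epsilon .
$$

## IV. CONCLUDING REMARKS

The proof separates two facts that are established together in [6]. Lemma 2 is a property of the delay function and does not use formula (7). Lemma 3 is a property of the program and does not use what the program computes. Once they are separated, no invariant has to be carried along the wire. The value of $M$ affects only the bound on the number of calls needed to find the starting range.

The factor $2^N$ in Lemma 3 is larger than the factor $3^n$ in [6, Lemma 4], but this changes only the constant in the runtime bound. Chu and Wong observed nearly linear runtime in experiments and conjectured that the quadratic bound can be much improved. That question, and their extension to trees, are outside the scope of this paper.

## APPENDIX
## PROOFS OF LEMMAS

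*Proof of Lemma 1:* In the sizing $\mathbf 1=(1,\dots,1)$, the total resistance is at most $(n+1)M$ and the total capacitance is at most $2(n+1)M$. So $D(\mathbf 1)\le2(n+1)^2M^2$. Put $K=2(n+1)^2M^4$.

Let $x$ be feasible with $D(x)\le D(\mathbf 1)$. By (4), $x_{j+1}/x_j\le D(x)/a_{j,j+1}\le K$ for $0\le j\le n$. Multiplying these inequalities from either end of the wire, where $x_0=x_{n+1}=1$, gives

$$
K^{-n}\le x_i\le K^n\qquad(1\le i\le n).
$$

This box is compact and contains $\mathbf 1$, so a minimizer $x^*$ of $D$ over it exists and is optimal. By (1), $t^*$ is a nonempty sum of at most $n+1$ terms $r_j/x_j^*$. Hence $M^{-2}K^{-n}\le t^*/R_D\le(n+1)M^2K^n$. The lemma follows because $K=\sigma^{O(1)}$. ∎

*Proof of Lemma 2:* Write $x=x(t)$ and $q_i=x_i^*/x_i$, so that $q_0=\rho(t)$ and $q_{n+1}=1$. The $q_i$ are not all equal, since otherwise $x=x^*$ and $t=t^*$.

Suppose that the largest of them is $q_i$ with $1\le i\le n$. Replacing $x$ by $x^*$ in (5) multiplies the terms on the left by $q_i/q_j\ge1$ and the terms on the right by $q_k/q_i\le1$. Both sizings satisfy (5), so no term can change. As $a_{i-1,i}$ and $a_{i,i+1}$ are positive, $q_{i-1}=q_i=q_{i+1}$. Repeating this at the neighbors makes all the ratios equal, a contradiction. The same argument, with the inequalities reversed, applies to the smallest ratio. So $q_1,\dots,q_n$ lie strictly between $q_0$ and $q_{n+1}$.

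Finally, let $b$ be the largest buffer index with $b\le n$. By (1),

$$
t^*=\sum_{j=b}^n \frac{r_j}{x_j^*}\qquad\text{and}\qquad t=\sum_{j=b}^n q_j\,\frac{r_j}{x_j^*}.
$$

Thus $t/t^*$ is an average of $q_b,\dots,q_n$ with positive weights. Since $q_n$ is among them, it too lies strictly between $q_0$ and $q_{n+1}$. ∎

*Proof of Lemma 3:* The calls $SOLVE(t)$ and $SOLVE(t^*)$ perform the same sequence of operations. Ignoring additions of zero, each operation is a sum, product, quotient, or square root of positive numbers. For a quantity with values $u$ and $u^*$ in the two calls, put $\delta(u)=|\ln(u/u^*)|$. Then

$$
\delta(u+v)\le\max\{\delta(u),\delta(v)\},\qquad
\delta(uv^{\pm1})\le\delta(u)+\delta(v),\qquad
\delta(\sqrt u)=\tfrac12\delta(u).
$$

So each operation at most doubles the largest $\delta$ seen so far. At the start, the argument has $\delta=|\ln(t/t^*)|$ and every constant has $\delta=0$. The returned value has $\delta=|\ln\rho(t)|$, because $SOLVE(t^*)=R_D$. ∎
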